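# Re-enrollment and the Identification of Per-Participant Effects in Master Protocol Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

In a master protocol trial with re-enrollment, added effects can be averaged over episodes or over participants. Randomization identifies the per-episode average under any re-enrollment mechanism. We ask what it reveals about the per-participant average when treatment may influence who returns. For bounded outcomes, this estimand always lies within a constant multiple of $\{\mathbb E(1/N)\}^{1/2}$ of an inverse probability weighted functional, where $N$ is a participant's number of eligible episodes. With 1:1 allocation and outcomes in $[0,1]$ the constant is $1.0854\ldots$, and no other functional of the observed law achieves a smaller one. We then determine the identified set, to first order, in long trials whose data show no sign that treatment affects re-enrollment. Its half-width is the sharp randomization standard deviation multiplied by the value of a Brownian stopping problem of inverse first-passage type. The proof constructs populations in which nearly all of a participant's randomization error is independent of that participant's observed record. A closed form for two episodes is illustrated with the SIMPLIFY design.

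**Keywords:** Estimands; Inverse first-passage problem; Optimal stopping; Partial identification; Re-randomization trials.

## 1 Introduction

Master protocols evaluate several therapies within one trial, and many allow a participant who has finished one episode to be randomized again. Participants then contribute unequal numbers of episodes, so an overall treatment effect requires a choice of weights.

Two choices are common. The *per-episode* added effect describes a randomly selected episode. The *per-participant* added effect first averages within each person and then weights people equally. It is the relevant summary when frequent attenders should not dominate the conclusion. Its weights, however, are known only after follow-up, and an assignment can change them.

Kahan et al. (2022) defined both estimands for re-randomization trials. In simulations, Kahan et al. (2021) found that per-participant estimators can be biased when non-enrollment differs between arms. Wan et al. (2026) extended the entire concurrently eligible (ECE) population of Qian et al. (2025) to multiple episodes, and showed that the per-episode effect needs no assumption about re-enrollment. They set the per-participant effect aside because its weights are random. Optimal transport gives sharp bounds for many parameters that involve several potential outcomes at one time point (Aronow et al., 2014; Gao et al., 2024). To our knowledge, no such result exists for the per-participant effect, where the unobserved outcomes interact with a sequence of later randomizations.

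A separate literature concerns stopped averages. Shepp (1969) solved the problem of maximizing the expected average of a Brownian motion, and Christensen and Fischer (2022) showed that his solution bounds the problem for sub-Gaussian random walks. Shin et al. (2021) bounded the bias of a stopped mean by $\{\mathbb E(1/N)\}^{1/2}$ times a logarithmic factor. Beiglböck et al. (2018) showed that barrier rules, which go back to Anulova (1980), solve many stopping problems in which the law of the stopping time is prescribed. These results bear on the bias of one estimator. They leave open whether a different analysis could detect that bias and remove it.

This article makes three contributions. First, we give bounds that hold for every re-enrollment mechanism, with no logarithmic factor and with the best possible constant. Second, in our main result, we find the endpoints of the identified set in long trials. The worst-case stopping bias allowed by the outcome distributions can be concealed entirely, so no analysis can remove any fixed fraction of it. Third, we solve a two-episode case exactly.

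Section 2 gives the setting and the estimand. Section 3 states the results, Section 4 illustrates their size, and Section 5 discusses them. Proofs are in the Supplementary Materials.

## 2 Motivating Trial, Setup, and Estimand

### 2.1 The SIMPLIFY trial

SIMPLIFY randomized people with cystic fibrosis 1:1 to stop or continue one of two inhaled therapies. Those taking both could later join the substudy of the other therapy, and about 58% did (Wan et al., 2026).

Suppose that people who are hurt by stopping tend not to return. Their single episode receives weight 1 in the per-participant effect, while each episode of a returning participant receives weight 1/2. The estimand therefore involves the association between returning and an outcome that was never observed.

### 2.2 Setup

There are $J$ arms. A participant attends $T$ episodes, with $1\le T<\infty$. Episode $t$ has covariates $W_t$, assignment $A_t$ and outcome $Y_t$. Substudy labels can be listed among the covariates. Let $H_t=(W_1,A_1,Y_1,\dots,W_t)$, and let $P$ be the law of the observed record $O=(T,H_T,A_T,Y_T)$. All spaces are standard Borel.

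Write $Y_t^a$ for the potential outcome under the actual earlier assignments $\bar A_{t-1}$ followed by arm $a$, so that $Y_t=Y_t^{A_t}$. Outcomes lie in $[0,1]$, except in Proposition 2 and its application.

A *population* consists of a random latent type $\Omega$ and measurable rules that determine, from $\Omega$ and $\bar A_{t-1}$, whether episode $t$ is attended and the values of $W_t$ and $(Y_t^a)_a$. Carryover and selective re-enrollment are unrestricted.

**Assumption 1 (Randomization).** On $\{T\ge t\}$, $\mathbb P(A_t=a\mid\Omega,\bar A_{t-1})=\pi_t^a(H_t)$, where the functions $\pi_t^a$ are fixed by the protocol.

Assumption 1 holds whenever each assignment uses a fresh random number. It implies the sequential randomization assumption of Wan et al. (2026), which concerns one potential outcome at a time. Section 3.2 shows that the difference matters here.

### 2.3 Estimand

Fix arms $j$ and $k$. Let $I_t=1\{T\ge t,\ \pi_t^j\pi_t^k>0\}$ indicate membership in the episode-$t$ ECE population, and let $N=\sum_tI_t$. We condition on $N\ge1$ throughout. With $\tau_t=Y_t^j-Y_t^k$, the per-participant added effect is

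$$\theta=\mathbb E\Big(\frac1N\sum_tI_t\tau_t\Big).$$

**Definition 1 (Identified set).** $\Theta(P)$ is the set of values of $\theta$ over all populations that produce the observed law $P$ under Assumption 1.

A mixture of two such populations also produces $P$, so $\Theta(P)$ is an interval.

## 3 Identification and Inference

### 3.1 Weighting and a stopping problem

The inverse probability weighted analogue of $\theta$ is

$$\beta=\mathbb E\Big(\frac1N\sum_tI_t\xi_t\Big),\qquad \xi_t=\Big\{\frac{1(A_t=j)}{\pi_t^j}-\frac{1(A_t=k)}{\pi_t^k}\Big\}\Big(Y_t-\frac12\Big).$$

As in time series experiments (Bojinov and Shephard, 2019), the errors $\xi_t-\tau_t$ are martingale differences. Thus $\beta=\theta$ if $N$ is determined by $\Omega$ alone. In general, $\beta-\theta$ is the mean of a stopped martingale average.

For a law $\nu$ on $(0,\infty)$ with $\int t^{-1}d\nu<\infty$, define

$$\Lambda(\nu)=\sup\ \mathbb E(B_\rho/\rho).$$

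The supremum is over filtered spaces carrying a standard Brownian motion $B$ and a stopping time $\rho$ with law $\nu$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put

$$\gamma=\max_z\frac{z\varphi(z)}{\Phi(z)},\qquad \kappa=2\sqrt\gamma=1.0854\ldots,\qquad \kappa_0=\frac1{2\varphi(0)}=1.2533\ldots$$

The maximizer is Shepp's constant $\alpha=0.8399\ldots$

**Proposition 1 (Computing $\Lambda$).**

a) Suppose $\nu$ is supported on $\{\delta,2\delta,\dots\}$. Let $\varphi_\delta$ be the $N(0,\delta)$ density, and set
$$K_0(x)=1(x\ge0),\qquad K_r=\min\{K_{r-1}*\varphi_\delta,\ \nu((r\delta,\infty))\}.$$
Then
$$\Lambda(\nu)=-\sum_{r\ge1}\frac{1}{\delta r(r+1)}\int x\,dK_r(x).$$
The value is attained by stopping at the first $r$ with $B_{r\delta}\ge b_r$, where the thresholds are chosen to give the law $\nu$.

b) For general $\nu$, let $\nu^\delta$ be the law of $\delta\lceil\rho/\delta\rceil$. Then $\Lambda(\nu^\delta)\to\Lambda(\nu)$ as $\delta\to0$.

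c) If $\nu$ is inverse Gaussian, then $\Lambda(\nu)=\{\mathbb E(1/\rho)-1/\mathbb E\rho\}^{1/2}$.

d) Always $\Lambda(\nu)\le\kappa\{\mathbb E(1/\rho)\}^{1/2}$. Equality holds when $\nu$ is the law of the first time that $B_t\ge1+\alpha\sqrt t$.

The optimality of barriers in a) and c) is an instance of the results of Beiglböck et al. (2018). We give direct proofs because $1/t$ is unbounded and we assume no positive moments of $\nu$.

### 3.2 Bounds for any re-enrollment mechanism

**Theorem 1.** Suppose that Assumption 1 holds and that $(1/\pi_t^j+1/\pi_t^k)/4\le c$ at every ECE episode. If $\nu_N$ is the law of $N$, then

$$|\theta-\beta|\le c\,\min\Big[\kappa_0\Lambda(\nu_N),\ \kappa\{\mathbb E(1/N)\}^{1/2}\Big].$$

A two-arm trial with 1:1 allocation has $c=1$. The first bound vanishes when $N$ is constant. The endpoints $\beta\pm c\kappa\{\mathbb E(1/N)\}^{1/2}$ of the second are smooth functions of two participant-level means, so the delta method gives confidence limits for them.

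Theorem 1 fails if randomization is assumed only for one potential outcome at a time. Let the observed outcomes be independent fair coins in a 1:1 trial, and let $\zeta=\pm1/2$ be one more fair coin. In each of the first $m$ episodes, set the unobserved outcome to $1/2+\zeta$ if it belongs to arm $j$, and to $1/2-\zeta$ otherwise. Use fresh coins afterwards. Let $T=m$ if $\zeta>0$ and $T=2m$ otherwise. Each potential outcome is then independent of the current assignment given the observed history, yet $\theta-\beta=1/8$ for every $m$.

### 3.3 Asymptotic theory

We next ask whether favorable data can narrow these bounds. For outcome laws with means $\mu^a$, variances $\sigma_a^2$ and quantile functions $Q^a$, define

$$v=\frac{\sigma_j^2}{\pi^j}+\frac{\sigma_k^2}{\pi^k}-\int_0^1\{Q^j(u)-\mu^j-Q^k(u)+\mu^k\}^2du. \tag{1}$$

This is the sharp upper bound on the randomization variance due to Aronow et al. (2014).

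**Assumption 2 (Apparently benign re-enrollment).** There is a fixed joint law of an infinite record $O^\infty=(W_t,A_t,Y_t)_{t\ge1}$, a trait $U$, and a variable $\rho>0$ with $\mathbb E(1/\rho)<\infty$, such that:

(i) $\mathbb P(A_t=a\mid H_t,U)=\pi_t^a(H_t)$, and $\pi_t^j,\pi_t^k\ge\pi_0>0$.

(ii) $U$ is a measurable function of $O^\infty$, and $\rho$ is independent of $O^\infty$ given $U$.

(iii) Let $v_t$ and $v_t^U$ be (1) computed from the laws of $Y_t$ given $(H_t,A_t=a)$ and given $(H_t,U,A_t=a)$, respectively. The running averages of both sequences converge almost surely to the same limit $V=V(U)$.

The observed law $P_m$ is the law of the first $T=\lceil m\rho\rceil$ episodes of $O^\infty$.

Assumption 2 restricts only the observed law. The data look exactly as they would if each participant's number of episodes were settled at entry. That number may still be associated with prognosis and with treatment response through $U$.

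Random effects models are an example. Let allocation be constant and positive, let there be only baseline covariates, and let $U$ consist of those covariates and the participant's own outcome laws. Let episodes be independent and identically distributed given $U$. By martingale convergence, the predictive outcome laws converge weakly to the participant's own laws. Since (1) is weakly continuous, (iii) holds.

**Theorem 2.** Under Assumptions 1 and 2, let $\beta_m$ be the value of $\beta$ at $P_m$, and let $\nu_U$ be the law of $\rho$ given $U$. As $m\to\infty$,

$$\sqrt m\,\{\sup\Theta(P_m)-\beta_m\}\to\Lambda^*,\qquad \sqrt m\,\{\inf\Theta(P_m)-\beta_m\}\to-\Lambda^*,$$

where

$$\Lambda^*=\mathbb E\big\{\sqrt V\,\Lambda(\nu_U)\big\}.$$

The populations that approach these endpoints reproduce $P_m$ exactly. No sample size distinguishes them from a population in which treatment has no influence on re-enrollment.

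Their construction adapts a classical fact about Brownian motion: $B_s-\int_0^sB_u\,du/u$, for $s\le t$, is a Brownian motion independent of $B_t$ (see Jeulin and Yor, 1990). Here $B$ plays the role of the randomization error, the drift that of the accumulated added effect, and their sum that of the observed contrast. We implement this for arbitrary outcome laws through a recursion related to posterior matching (Shayevitz and Feder, 2011). A participant then leaves when the concealed error crosses the barrier of Proposition 1.

**Corollary 1.** Consider two arms with 1:1 allocation. If a function $b(P)$ of the observed law satisfies $|\theta-b(P)|\le\kappa'\{\mathbb E(1/N)\}^{1/2}$ for every population, then $\kappa'\ge\kappa$.

### 3.4 Short trials

The same stopping value appears without a limit, and without carryover in the outcomes.

**Proposition 2.** Consider two arms with constant positive allocation and no covariates. Suppose that under $P$ the episodes are independent, with $Y_t\mid A_t=a\sim N(\mu^a,\sigma^2)$, and that $T$ is bounded, independent of them, and has law $\nu$. Then $\beta=\mu^j-\mu^k$, and:

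a) $\Theta(P)$ contains $[\beta-\sigma\Lambda(\nu),\ \beta+\sigma\Lambda(\nu)]$. These values are attained by populations whose potential outcomes do not depend on earlier assignments.

b) If $T\le2$ and $r=\mathbb P(T=2)$, this interval equals $\Theta(P)$, and its half-width is $\sigma\varphi\{\Phi^{-1}(r)\}/2$.

## 4 Illustration: The SIMPLIFY Design

We use a stylized observed law, not the trial data. Compare stopping the therapy under study with continuing it. As in the simulations of Wan et al. (2026), let 73% of participants take both therapies, and let 58% of these return. Assume the law of Proposition 2 within each baseline group, with equal means throughout.

The identified set has half-width

$$0.73\times\sigma\varphi\{\Phi^{-1}(0.58)\}/2=0.143\,\sigma.$$

Here $\mathbb E(1/N)=0.788$. With 584 participants and outcomes centered at their mean, the sample version of $\beta$ has standard error $2\sigma(0.788/584)^{1/2}=0.073\,\sigma$. The identified set is therefore about as wide as the usual 95% confidence interval.

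For a long trial with constant $V$, no informative trait, and approximately inverse Gaussian episode counts, Theorem 2 and Proposition 1 c) give the leading-order half-width

$$\mathrm{CV}(T)\,\{V/\mathbb E(T)\}^{1/2},$$

where CV is the coefficient of variation. With fair binary outcomes, 1:1 allocation, a mean of 50 episodes and a CV of 1/2, this is about 7 percentage points.

## 5 Discussion

Randomization alone determines the per-participant effect only to the order of the standard error of one participant's own series of episodes. Longer follow-up reduces this uncertainty, but additional participants do not. A point estimate therefore needs a further assumption, such as no effect of treatment on attendance, and Theorem 2 shows that favorable data cannot substitute for it. This gives a quantitative reason to prefer the per-episode effect as the primary estimand.

Two cases remain open: the exact endpoints for a fixed number of episodes beyond Proposition 2 b), and the limiting endpoints when observed re-enrollment depends on recent outcomes. Theorem 1 supplies valid bounds in both.

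## References

Anulova, S. V. (1980). On Markov stopping times with a given distribution for a Wiener process. *Theory Probab. Appl.* 25.

Aronow, P. M., Green, D. P., and Lee, D. K. K. (2014). Sharp bounds on the variance in randomized experiments. *Ann. Statist.* 42.

Beiglböck, M., Eder, M., Elgert, C., and Schmock, U. (2018). Geometry of distribution-constrained optimal stopping problems. arXiv:1612.01488.

Bojinov, I. and Shephard, N. (2019). Time series experiments and causal estimands: exact randomization tests and trading. *J. Amer. Statist. Assoc.* 114.

Christensen, S. and Fischer, S. (2022). On the $S_n/n$ problem. arXiv:1909.05762.

Gao, Z., Ge, S., and Qian, J. (2024). Bridging multiple worlds: multi-marginal optimal transport for causal partial-identification problem. arXiv:2406.07868.

Jeulin, T. and Yor, M. (1990). Filtration des ponts browniens et équations différentielles stochastiques linéaires. *Séminaire de Probabilités* XXIV.

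Kahan, B. C., White, I. R., Eldridge, S., and Hooper, R. (2021). Independence estimators for re-randomisation trials in multi-episode settings: a simulation study. *BMC Med. Res. Methodol.* 21, 235.

Kahan, B. C., White, I. R., Hooper, R., and Eldridge, S. (2022). Re-randomisation trials in multi-episode settings: estimands and independence estimators. *Stat. Methods Med. Res.* 31.

Qian, Y., Yi, Y., Shao, J., et al. (2025). From estimands to robust inference of treatment effects in master protocol trials. arXiv:2411.12944.

Shayevitz, O. and Feder, M. (2011). Optimal feedback communication via posterior matching. *IEEE Trans. Inform. Theory* 57.

Shepp, L. A. (1969). Explicit solutions to some problems of optimal stopping. *Ann. Math. Statist.* 40.

Shin, J., Ramdas, A., and Rinaldo, A. (2021). On the bias, risk and consistency of sample means in multi-armed bandits. arXiv:1902.00746.

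Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.

Wan, S., Qian, Y., Yi, Y., Mayer-Hamblett, N., Heagerty, P. J., and Ye, T. (2026). Evolving longitudinal patient histories and re-enrollment in master protocol trials. arXiv:2604.25064.

---

# Supplementary Materials

## Web Appendix A

### A bound on stopped averages

**Lemma 1.** Let $X$ be a process in discrete time or with continuous paths, with $X_0=0$. Suppose that $\exp(\lambda X_t-\lambda^2t/2)$ is a supermartingale for every real $\lambda$. For every stopping time $\rho\in(0,\infty)$ and every event $\mathcal A$,

$$\mathbb E\{(\pm X_\rho)_+/\rho;\ \mathcal A\}\le\kappa\{\mathbb E(1/\rho;\ \mathcal A)\}^{1/2}.$$

*Proof.* Use Shepp's function

$$\Psi(t,y)=\int_0^\infty e^{\lambda y-\lambda^2t/2}d\lambda=\frac{\Phi(y/\sqrt t)}{\sqrt t\,\varphi(y/\sqrt t)}.$$

By the definition of $\gamma$, $y_+/t\le\gamma\Psi(t,y)$, with equality at $y=\alpha\sqrt t$. Thus, for $x>0$,

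$$(X_\rho)_+/\rho\le x/\rho+\gamma\Psi(\rho,X_\rho-x).$$

Optional stopping gives $\mathbb E\Psi(\rho,X_\rho-x)\le\int_0^\infty e^{-\lambda x}d\lambda=1/x$. The expectation in the lemma is therefore at most $x\,\mathbb E(1/\rho;\mathcal A)+\gamma/x$. Minimize over $x$, and repeat for $-X$. ∎

In particular, a family of such variables $X_\rho/\rho$ is uniformly integrable whenever the variables $1/\rho$ are.

### Proof of Proposition 1

**a)** The argument applies to any Gaussian random walk whose increments are independent of the preceding filtration. Write $\rho=\delta R$. Use $1/R=\sum_{r\ge R}1/\{r(r+1)\}$, Fubini's theorem (justified by Lemma 1), and optional stopping at $R\wedge r$. This gives

$$\mathbb E(B_\rho/\rho)=-\sum_{r\ge1}\frac{\mathbb E(B_{r\delta};R>r)}{\delta r(r+1)}.$$

Let $\tilde K_r(x)=\mathbb P(B_{r\delta}\le x,R>r)$. Then $\tilde K_r\le\tilde K_{r-1}*\varphi_\delta$ and $\tilde K_r\le\nu((r\delta,\infty))$, so $\tilde K_r\le K_r$ by induction. The two measures have equal mass, and hence $\int x\,d\tilde K_r\ge\int x\,dK_r$.

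Choose $b_r\in[-\infty,\infty]$ with $(K_{r-1}*\varphi_\delta)(b_r)=\nu((r\delta,\infty))$. The threshold rule then has $\tilde K_r=K_r$ for every $r$.

**b)** Rounding a stopping time upward gives a stopping time. Path continuity and uniform integrability therefore give $\liminf\Lambda(\nu^\delta)\ge\Lambda(\nu)$.

Conversely, let $\delta R$ be the threshold rule for $\nu^\delta$. When it stops, draw $\rho$ from $\nu$ conditioned on $((R-1)\delta,R\delta]$. Then $\rho\sim\nu$. Since $\rho+\delta>\delta R$, the variable $\rho$ is a stopping time for $B'_t=B_{t+\delta}-B_\delta$ in the shifted filtration. It is known at time $\delta R$, so

$$\Lambda_\delta(\nu):=\mathbb E\{(B_{\delta R}-B_\delta)/\rho\}=\mathbb E(B'_\rho/\rho),\qquad|\Lambda_\delta(\nu)|\le\Lambda(\nu). \tag{2}$$

The variable $(B_{\delta R}-B_\delta)/\rho$ vanishes if $R=1$. Otherwise its absolute value is at most $2(|B_{\delta R}|+|B_\delta|)/(\delta R)$. It is uniformly integrable by Lemma 1, applied to $B_t$ and to $B_{t\wedge\delta}$. Its difference from $B_{\delta R}/(\delta R)$ tends to zero in probability. Hence $\Lambda_\delta(\nu)-\Lambda(\nu^\delta)\to0$, and both quantities converge to $\Lambda(\nu)$.

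**c)** Let $\nu$ be the law of the hitting time of the line $a-bt$, where $a,b>0$. Then $\mathbb E\rho=a/b$, and $\mathbb Ee^{-q\rho}=e^{-\lambda a}$ for $q=\lambda b+\lambda^2/2$ and $\lambda>0$. Integration over $q$ gives $\mathbb E(1/\rho)=b/a+1/a^2$.

For any stopping time with this law, put $y=B_\rho-a+b\rho$. Then

$$1\ge\mathbb Ee^{\lambda B_\rho-\lambda^2\rho/2}\ge\mathbb E\{e^{\lambda a-q\rho}(1+\lambda y)\}=1+\lambda e^{\lambda a}\mathbb E(ye^{-q\rho}).$$

Thus $\mathbb E(ye^{-q\rho})\le0$ for all $q>0$, and integration gives $\mathbb E(y/\rho)\le0$. Hence $\mathbb E(B_\rho/\rho)\le a\,\mathbb E(1/\rho)-b=1/a$. The hitting time attains equality.

**d)** The inequality follows from Lemma 1. The stated hitting time is finite by the law of the iterated logarithm. It exceeds the hitting time of level 1, so $\mathbb E(1/\rho)<\infty$. It is also finite under every positive drift, so Girsanov's theorem gives $\mathbb Ee^{\lambda B_\rho-\lambda^2\rho/2}=1$ for $\lambda>0$. The proof of Lemma 1 then holds with equality at $x=1$, and

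$$\mathbb E(B_\rho/\rho)=\mathbb E(1/\rho)+\gamma\ge\kappa\{\mathbb E(1/\rho)\}^{1/2}.\qquad∎$$

## Web Appendix B

### Proof of Theorem 1

Let $D_s$ be the value of $\xi_t-\tau_t$ at the $s$th ECE episode, with $D_s=0$ for $s>N$, and let $M_s=D_1+\dots+D_s$. Let $\mathcal F_s$ be generated by $\Omega$ and all assignments before the $(s+1)$th ECE episode, or by $\Omega$ and all assignments if there is no such episode. Then $\{N\ge1\}\in\mathcal F_0$, $N$ is a stopping time, and

$$\beta-\theta=\mathbb E(M_N/N).$$

Given $\mathcal F_{s-1}$, the potential outcomes of the $s$th ECE episode are fixed. Thus $D_s$ has conditional mean zero and conditional range at most $1/(2\pi^j)+1/(2\pi^k)\le2c$. By Hoeffding's lemma, Lemma 1 applies to $M/c$. This proves the second bound.

For the first bound, choose a predictable $p\in(0,1)$ with $D_s\in[-2cp,\,2c(1-p)]$, and let $z=\Phi^{-1}(1-p)$. Using auxiliary randomness, draw a Bernoulli variable $\chi$ with mean $p+D_s/(2c)$. Draw $\Gamma$ from $N(0,1)$ conditioned to lie above $z$ if $\chi=1$, and below $z$ otherwise. Then $\Gamma$ is standard normal given the past, and its mean given the past and $\chi$ is $(\chi-p)\varphi(z)/\{p(1-p)\}$.

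Comparing the Gaussian measures of a square and its inscribed disk gives $(1-2p)^2\ge1-e^{-z^2/2}$. Equivalently,

$$g:=4\varphi(0)p(1-p)/\varphi(z)\le1.$$

Set $B_s-B_{s-1}=g\Gamma+\sqrt{1-g^2}\,\Gamma'$, where $\Gamma'$ is a fresh standard normal variable. In the enlarged filtration, $B$ is a Gaussian random walk and $N$ is a stopping time. Moreover, $\mathbb E(B_s-B_{s-1}\mid\mathcal F_\infty)=D_s/(c\kappa_0)$. Proposition 1 a), applied to $\pm B$, gives

$$|\mathbb E(M_N/N)|=c\kappa_0|\mathbb E(B_N/N)|\le c\kappa_0\Lambda(\nu_N).\qquad∎$$

## Web Appendix C

Under Assumption 2, $N=T$. Constants $C$ depend only on $\pi_0$ and $J$. For centers $\mu_t^j,\mu_t^k\in[0,1]$, define

$$d_t(a;y,y')=\Big\{\frac{1(a=j)}{\pi_t^j}-1\Big\}(y-\mu_t^j)-\Big\{\frac{1(a=k)}{\pi_t^k}-1\Big\}(y'-\mu_t^k).$$

Put $D_t=d_t(A_t;Y_t^j,Y_t^k)$ and $M_n=\sum_{t\le n}D_t$. For the outer bound, the centers are the outcome means in $O^\infty$ given $(H_t,A_t=a)$. For attainment, $U$ is part of the type and the centers also condition on $U$.

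The difference between $D_t$ and $\xi_t-\tau_t$ consists of terms $\{1(A_t=a)/\pi_t^a-1\}(\mu_t^a-1/2)$. These have mean zero given $(U,\rho)$, by Assumption 2 (i) and (ii). In both parts, therefore,

$$\beta_m-\theta=\mathbb E(M_T/T). \tag{3}$$

The increments are bounded and $m/T\le1/\rho$. By Lemma 1, $\sqrt m\,M_T/T$ is uniformly integrable over $m$ and over the populations considered. For $\delta>0$, write $n_r=\lfloor mr\delta\rfloor$.

### Proof of Theorem 2: the outer bound

For each $m$, take any population that produces $P_m$. Adjoin $(U,\rho,O^\infty)$ by drawing it from its conditional law given $O$.

*Step 1: a separable bound on the variance.* Given the type and the earlier assignments, $D_t$ has variance $q_t=q_t(Y_t^j,Y_t^k)$, where

$$q_t(y,y')=(1/\pi_t^j-1)(y-\mu_t^j)^2+(1/\pi_t^k-1)(y'-\mu_t^k)^2+2(y-\mu_t^j)(y'-\mu_t^k).$$

Let $F^a$ be the law of $Y_t$ given $(H_t,A_t=a)$ in $O^\infty$, with survival function $\bar F^a$. For $y,y'\in[0,1]$,

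$$yy'\le\iint_{[0,1]^2}\big[1(y>x)1\{\bar F^j(x)\le\bar F^k(x')\}+1(y'>x')1\{\bar F^j(x)>\bar F^k(x')\}\big]dx\,dx'.$$

The right side is a function of $y$ plus a function of $y'$. Its mean under the marginals $F^j,F^k$ is $\iint\min(\bar F^j,\bar F^k)=\int Q^jQ^k$. Substitution in $q_t$ gives uniformly bounded functions $f_t^j,f_t^k$, determined by $H_t$, such that

$$q_t(y,y')\le f_t^j(y)+f_t^k(y'),\qquad\int f_t^j\,dF^j+\int f_t^k\,dF^k=v_t.$$

*Step 2: completing the variance.* Let $e_t$ be independent random signs. For $t\le T$, set

$$w_t=f_t^j(Y_t^j)+f_t^k(Y_t^k),\qquad D'_t=D_t+e_t\sqrt{w_t-q_t}.$$

For $t>T$, set $w_t=V$ and $D'_t=e_t\sqrt V$. Let $\mathcal F_t$ be generated by the type, the assignments and signs through time $t$, and, on $\{T\le t\}$, the variable $U$. The partial sums $M'$ form a martingale with bounded increments and conditional variances $w_t$. Also $\mathbb E(M'_T/T)=\mathbb E(M_T/T)$.

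Define

$$\hat w_t=\sum_{a\in\{j,k\}}1(A_t=a)f_t^a(Y_t)/\pi_t^a.$$

On $\{T\ge t\}$ its mean given $\mathcal F_{t-1}$ is $w_t$. In the infinite record its mean given $H_t$ is $v_t$. By Doob's inequality, the sums of $w_t-\hat w_t$ and of $\hat w_t-v_t$ up to $n\wedge T$ are both $O_p(\sqrt n)$. Assumption 2 (iii) now gives, for each fixed $r$,

$$m^{-1}\sum_{t\le n_r}w_t\to Vr\delta\quad\text{in probability}. \tag{4}$$

*Step 3: the Gaussian limit.* Take $\delta$ such that $\rho$ has no atom at a multiple of $\delta$. This excludes only countably many values. Put

$$X_r=M'_{n_r}/\sqrt m,\qquad R=\min\{r\ge1:T\le n_r\}.$$

Then $R\to\lceil\rho/\delta\rceil$. By tightness, every subsequence has a further subsequence along which $(U,V,R,(X_r))$ converges in law. Denote the limit by $(U,V,R,(\tilde X_r))$.

Fix $r$, $\ell$ and $\lambda$, and let $n=\max(n_{r-1},\ell)$. Each increment satisfies

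$$\mathbb E[\exp\{i\lambda D'_t/\sqrt m+\lambda^2w_t/(2m)\}\mid\mathcal F_{t-1}]=1+O(m^{-3/2}).$$

The partial products are bounded, so telescoping gives

$$\mathbb E\Big[\exp\Big\{\frac{i\lambda(M'_{n_r}-M'_n)}{\sqrt m}+\frac{\lambda^2}{2m}\sum_{n<t\le n_r}w_t\Big\}\,\Big|\,\mathcal F_n\Big]=1+O(m^{-1/2}).$$

Multiply by a bounded continuous function of $(X_1,\dots,X_{r-1},R\wedge r)$ and by $1(T\ge\ell)\,\mathbb E\{f(U)\mid H_\ell\}$, where $f$ is bounded and continuous. Both factors are $\mathcal F_n$-measurable. By Assumption 2 (ii), the second tends to $f(U)$ in $L^1$ as $m\to\infty$ and then $\ell\to\infty$. Together with (4), this shows that

$$\tilde X_r-\tilde X_{r-1}\mid(U,\tilde X_1,\dots,\tilde X_{r-1},R\wedge r)\ \sim\ N(0,V\delta).$$

Apply Proposition 1 a) conditionally on $U$. Since $X_R/(\delta R)$ is uniformly integrable by Lemma 1,

$$\limsup_m\big|\mathbb E\{X_R/(\delta R)\}\big|\le\mathbb E\{\sqrt V\Lambda(\nu_U^\delta)\}. \tag{5}$$

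*Step 4: removing the grid.* We have $\mathbb E(X_R-M'_T/\sqrt m)^2\le C\delta$ and $0\le\delta R-T/m\le\delta$. Thus $X_R/(\delta R)-\sqrt m\,M'_T/T$ tends to zero in probability as $m\to\infty$ and then $\delta\to0$. Uniform integrability gives convergence in $L^1$.

The right side of (5) tends to $\Lambda^*$, by Proposition 1 b) and d) and dominated convergence. Measurability in $U$ follows from the recursion in a). By (3), $\limsup\sqrt m\,|\theta-\beta_m|\le\Lambda^*$. ∎

### Concealing the randomization error

**Lemma 2.** Condition on $U$ and on the history at the start of a block of $L$ episodes, with $L$ sufficiently large. The potential outcomes and covariates of the block can be generated from auxiliary randomness and earlier assignments so that:

(i) the record of the block has the conditional law specified in Assumption 2;

(ii) at the end of the block there is a variable $Z\sim N(0,1)$ that is independent of this record;

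(iii) $\mathbb E\big|\sum_tD_t-(\sum_tv_t^U)^{1/2}Z\big|\le CL^{1/3}$, with both sums taken over the block.

*Proof. Step 1: one transition, defined backward.* Let $\varepsilon$ be a function on $[0,1]$ with $\int\varepsilon=0$ and $|\varepsilon|\le\eta\le1$, and let $\omega=\int\varepsilon^2$. Take independent $Z'\sim N(0,1)$ and $\Upsilon\sim\mathrm{Unif}[0,1]$. Put

$$S=Z'-\varepsilon(\Upsilon),\qquad Z=\Phi^{-1}\{G(S)\},$$

where $G$ is the continuous, strictly increasing distribution function of $S$. Then $Z\sim N(0,1)$. We claim that

$$\|Z'-Z-\varepsilon(\Upsilon)\|_2\le C\eta^2, \tag{6}$$

$$\mathbb E\big|\mathbb E(Z'\mid Z)-(1-\omega/2)Z\big|\le C\eta^3, \tag{7}$$

$$\mathbb E\,d_{\rm TV}\{\mathrm{law}(\Upsilon\mid Z),\ \mathrm{Unif}[0,1]\}\le C\eta. \tag{8}$$

Let $h=\sqrt{1+\omega}$. The density of $S/h$ relative to $\varphi$ is

$$h\int_0^1\exp\{-\omega x^2/2-hx\varepsilon(u)-\varepsilon(u)^2/2\}\,du=1+O(\eta^3e^{C|x|}).$$

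To see this, apply Taylor's theorem in the scale of $\varepsilon$. The first-order term integrates to zero, and the second-order terms sum to $(\omega-\omega x^2-\omega+\omega x^2)/2=0$.

The $\chi^2$ divergence from $N(0,1)$ is therefore $O(\eta^6)$. Talagrand's (1996) inequality bounds the squared 2-Wasserstein distance to $N(0,1)$ by twice the relative entropy, and hence by twice the $\chi^2$ divergence. The monotone coupling attains this distance, so

$$\|S-(1+\omega/2)Z\|_2\le C\eta^3. \tag{9}$$

This proves (6). The joint density of $(S,\Upsilon)$ is

$$\varphi\{x+\varepsilon(u)\}=\varphi(x)\{1-x\varepsilon(u)+O(\eta^2e^{C|x|})\}.$$

This expansion gives (8), because $S$ and $Z$ determine each other. It also gives

$$\mathbb E\big|\mathbb E\{\varepsilon(\Upsilon)+\omega S\mid S\}\big|=\int\Big|\int_0^1\{\varepsilon(u)+\omega x\}\varphi\{x+\varepsilon(u)\}du\Big|dx\le C\eta^3.$$

Combining this with (9) and $Z'=S+\varepsilon(\Upsilon)$ proves (7).

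*Step 2: running the transitions forward.* Number the episodes $1,\dots,L$. Let $Q_t^a$ be the quantile function of $Y_t$ given $(U,H_t,A_t=a)$, and set

$$s_0=L^{1/3},\qquad s_t^2=s_{t-1}^2+v_t^U,\qquad\varepsilon_t^a(u)=d_t\{a;Q_t^j(u),Q_t^k(u)\}/s_t.$$

Given $H_t$, Step 1 applies to each $\varepsilon_t^a$ with $\eta=C/s_t$. Call the resulting quantities $G_t^a$ and $\omega_t^a$. By (1), $\sum_a\pi_t^a\omega_t^a=v_t^U/s_t^2$.

Start with a fresh $Z_0\sim N(0,1)$. At episode $t$:

1. For each arm $a$, draw $\Upsilon_t^a$ from the law of $\Upsilon$ given $Z=Z_{t-1}$ in the transition for $\varepsilon_t^a$. Couple each draw maximally to one fresh uniform variable.
2. Set $Y_t^a=Q_t^a(\Upsilon_t^a)$ for every $a$.
3. After the protocol draws $A_t=a$, set $Z_t=(G_t^a)^{-1}\{\Phi(Z_{t-1})\}+\varepsilon_t^a(\Upsilon_t^a)$.
4. Draw $W_{t+1}$ from its law given $(U,H_t,A_t,Y_t)$.

The potential outcomes are fixed before the assignment, as Assumption 1 requires. Suppose that $Z_{t-1}$ is standard normal and independent of $H_t$. Given $(H_t,A_t=a)$, the triple $(Z_{t-1},\Upsilon_t^a,Z_t)$ then has the law of $(Z,\Upsilon,Z')$. So $Y_t$ has the required law, and $Z_t$ is standard normal and independent of $H_{t+1}$. Induction proves (i) and (ii), with $Z=Z_L$.

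*Step 3: tracking the error.* Put $\Delta_t=s_tZ_t-s_{t-1}Z_{t-1}-D_t$. By (8), all the $\Upsilon_t^a$ coincide except with probability at most $C/s_0$. When they coincide, $D_t=s_t\varepsilon_t^{A_t}(\Upsilon_t^{A_t})$, and both sides are always bounded. Applying (6) given $H_t$, and using $s_t-s_{t-1}\le C/s_0$, we obtain

$$\mathbb E\Delta_t^2\le C/s_0.$$

Let $\mathcal G_t$ be generated by the variables drawn before item 1 of episode $t$. Then $\Delta_t$ is $\mathcal G_{t+1}$-measurable, and $\mathbb E(D_t\mid\mathcal G_t)=0$. Apply (7) given $H_t$, and use $s_t-v_t^U/(2s_t)-s_{t-1}=O(s_t^{-3})$. This gives

$$\mathbb E\big|\mathbb E(\Delta_t\mid\mathcal G_t)\big|\le C/s_0^2.$$

Separating the predictable and martingale parts yields

$$\mathbb E\Big|s_LZ_L-s_0Z_0-\sum_tD_t\Big|\le C\big(L/s_0^2+\sqrt{L/s_0}\big)\le CL^{1/3}.$$

Finally, $|s_L-(\sum_tv_t^U)^{1/2}|\le s_0$, which proves (iii). ∎

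### Proof of Theorem 2: attainment

Fix $\delta$. Let the type consist of $U$ and all the auxiliary randomness, and draw $W_1$ from its law given $U$. Apply Lemma 2 successively to the blocks $n_{r-1}<t\le n_r$, obtaining $Z^{(1)},Z^{(2)},\dots$ Add a fresh standard normal variable $Z^{(0)}$.

Each block depends on the earlier ones only through $U$ and the record. Hence $(U,O^\infty)$ has the law in Assumption 2, and the $Z^{(r)}$ are independent standard normal variables that are independent of $(U,O^\infty)$.

The walk

$$B_{r\delta}=\sqrt\delta\,\{Z^{(0)}+\dots+Z^{(r-1)}\}$$

is known when block $r$ begins. Let $\delta R$ be its threshold rule for $\nu_U^\delta$. At the start of block $R$, draw $\rho$ from $\nu_U$ conditioned on $((R-1)\delta,R\delta]$. Let the participant leave after episode $T=\lceil m\rho\rceil$.

Since $T>n_{R-1}$, attendance depends only on the type and earlier assignments. Given $U$, the variable $\rho$ has law $\nu_U$ and is independent of $O^\infty$. This population therefore produces exactly $P_m$.

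Because $T$ is known at time $n_{R-1}$, the variable $\sqrt m\,M_{n_{R-1}}/T$ is a conditional expectation of $\sqrt m\,M_T/T$. It has the same mean and is uniformly integrable. For each fixed $r$, Lemma 2 and Assumption 2 (iii) give

$$M_{n_{r-1}}/\sqrt m-\sqrt V(B_{r\delta}-B_\delta)\to0\quad\text{in probability}.$$

The joint law of $(U,B,R,\rho)$ does not depend on $m$. By (2) and (3),

$$\sqrt m(\beta_m-\theta)\to\mathbb E\{\sqrt V\Lambda_\delta(\nu_U)\}.$$

As $\delta\to0$, the right side tends to $\Lambda^*$, by the proof of Proposition 1 b) and dominated convergence. Building the walk from $-Z^{(r)}$ gives $-\Lambda^*$. Together with the outer bound, this proves Theorem 2. ∎

### Proof of Corollary 1

Take independent fair binary outcomes and constant $U$, so that $V=1$. Take $\rho$ as in Proposition 1 d). By Theorem 2, the half-width of $\Theta(P_m)$ is asymptotic to $\kappa\{\mathbb E(1/\rho)/m\}^{1/2}$. Dominated convergence gives $m\,\mathbb E(1/T)\to\mathbb E(1/\rho)$. An interval of half-width $\kappa'\{\mathbb E(1/T)\}^{1/2}$ with $\kappa'<\kappa$ therefore cannot contain $\Theta(P_m)$ for large $m$. ∎

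## Web Appendix D

### Proof of Proposition 2

Let $\zeta_t=-(Y_t^k-\mu^k)/\sigma$ if $A_t=j$, and $\zeta_t=(Y_t^j-\mu^j)/\sigma$ if $A_t=k$. Then $\tau_t-\beta-\sigma\zeta_t$ is the signed observed residual. Under $P$ it has mean zero given $T$. Every population that produces $P$ therefore satisfies

$$\theta-\beta=\sigma\,\mathbb E\Big(T^{-1}\sum_{t\le T}\zeta_t\Big).$$

**a)** Draw all the $Y_t^a\sim N(\mu^a,\sigma^2)$ independently at entry. The $\zeta_t$ are then independent standard normal variables, independent of all assignments and observed outcomes. Let $T$ be the threshold rule with law $\nu$ for the walk $\pm\sum\zeta_t$. The observed law is $P$, and $\theta=\beta\pm\sigma\Lambda(\nu)$. Mixtures give the intermediate values.

**b)** In any population that produces $P$, Assumption 1 implies that $\zeta_1\sim N(0,1)$ and $\mathbb E(\zeta_2;T=2)=0$. Thus

$$\theta-\beta=-\sigma\,\mathbb E(\zeta_1;T=2)/2.$$

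The integral of a standard normal variable over an event of probability $r$ is at most $\varphi\{\Phi^{-1}(r)\}$ in absolute value. Proposition 1 a) gives $\Lambda(\nu)=\varphi\{\Phi^{-1}(r)\}/2$, so this bound matches a). ∎
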